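# The Structural Price of Complete Data: Random Deletion Can Shrink Belief Net Classifiers Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greiner, Su, Shen and Zhou found that naïve Bayes with discriminative parameters often classifies better than a richer belief net with maximum-likelihood parameters. We ask how much structure it can take to close this gap, for binary variables in the large-sample limit. With complete data, it can take essentially the whole joint table. We give a distribution on $N$ attributes where logistic regression is perfect, while frequency estimates have error at least $1/2-\varepsilon$ on *every* structure with at most $2^{N-O_\varepsilon(1)}$ table entries. On a second distribution, a $2^{\Omega(N)}$ bound survives any retuning of the decision threshold. These bounds do not extend to incomplete data. If each attribute value is deleted independently with fixed probability $p$, a net of polynomial size, with no hidden nodes, can imitate any hidden Markov source that has polynomially many states and locally unpredictable attributes. As a result, there are distributions where deleting values from training and test instances reduces the size needed by a likelihood-maximizing classifier from $2^{\Omega(N)}$ to $N^{O(1/p)}$. This last result concerns near-global maximizers, which EM need not find.

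**Keywords:** (Bayesian) belief nets, Logistic regression, Generative and discriminative learning, Missing data, Lower bounds

## 1. Introduction

A belief net classifier that performs poorly can be repaired in two ways. One can keep its structure and choose the parameters to maximize conditional likelihood, as in the ELR algorithm of Greiner *et al.* (GSSZ05). Or one can keep the "observed frequency estimates" (OFE), which maximize likelihood, and search for a better structure (FGG97; GD04).

The experiments in (GSSZ05) favour the first repair. On the threshold concept MOFN-3-7-10, for example, naïve Bayes with ELR is perfect, while OFE stays below 92% accuracy on all three structures tried. Experiments cannot tell us, however, whether some other structure of moderate size would have succeeded. This paper shows that there need not be one: the advantage of discriminative parameters can be as large as the size of the joint table allows.

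Greiner *et al.* also repeat their experiments after deleting a random quarter of the attribute values, using EM and APN to climb the likelihood. One expects deletion to make the task harder. We show that, measured by the size of the net required, it can make the task exponentially *easier*. On a single distribution and a single polynomial-size structure,

- maximizing likelihood on complete data gives error near $1/2$, as it does on every structure of subexponential size;
- maximizing likelihood after a quarter of the values are deleted gives error near $0$, on test instances degraded in the same way.

The reason is that a few missing values conceal a hash of the block of attributes that contains them. The net can use this hash as a hidden variable.

Section 2 fixes the setting. Section 3 gives the lower bounds for complete data. Section 4 analyses incomplete data and derives the separation. Section 5 discusses related results, and the appendix contains the proofs.

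## 2. Framework

Let $P$ be a distribution over a class $C\in\{\pm1\}$ and attributes $\mathbf X\in\{\pm1\}^N$, with both classes possible. A *structure* $G$ is any directed acyclic graph on these $N+1$ variables. The class may have parents, and there are no hidden nodes. Parameters $\Theta$ fill in the conditional probability tables (CPtables) and define a distribution $P_\Theta$.

The *width* of $G$ is the largest number of attributes that occur in one CPtable. Naïve Bayes (NB) has width 1, and tree-augmented naïve Bayes has width 2. A structure of width $w$ has $K$ CPtable entries, where $2^w\le K\le (N+1)2^{w+1}$.

**Degraded instances:** To *degrade* an instance at rate $p$ is to delete each attribute value independently with probability $p$, keeping the class. We write $\mathbf e$ for the resulting partial instance, and $\tilde P$ and $\tilde P_\Theta$ for the degraded versions of $P$ and $P_\Theta$. The net computes the *score*
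$$A(\mathbf e)=\ln\frac{P_\Theta(+,\mathbf e)}{P_\Theta(-,\mathbf e)}$$
and returns $+$ exactly when $A(\mathbf e)>0$. For $\langle c,\mathbf e\rangle\sim\tilde P$, let $\mathrm{err}_p(\Theta)$ be its probability of error, and let
$$\mathrm{LL}_p(\Theta)=\mathbb E\ln P_\Theta(c,\mathbf e),\qquad \mathrm{LCL}_p(\Theta)=\mathbb E\ln P_\Theta(c\mid\mathbf e).$$
Complete data is the case $p=0$.

A misclassified instance has $P_\Theta(c\mid \mathbf e)\le1/2$, so
$$\mathrm{err}_p(\Theta)\le -\mathrm{LCL}_p(\Theta)/\ln2.\tag{1}$$
Maximizing $\mathrm{LL}_p$ is the same as minimizing $\mathrm{KL}(\tilde P\|\tilde P_\Theta)$. Let $\mathrm{LCL}^*_p$ be the log conditional likelihood of the true posterior, which no net exceeds. The chain rule for divergence gives
$$\mathrm{LCL}^*_p-\mathrm{LCL}_p(\Theta)\le \mathrm{KL}(\tilde P\,\|\,\tilde P_\Theta).\tag{2}$$

**Learners:** As in the asymptotic comparison of (NJ01), we give each learner unlimited data. Thus $G$+OFE sets each entry $\theta_{v|\mathbf f}$ to the true $P(v\mid\mathbf f)$, with arbitrary values in rows of probability zero. A Laplace correction has the same limit. ELR seeks a maximizer of $\mathrm{LCL}_p$, while EM and APN seek a maximizer of $\mathrm{LL}_p$. We analyse these objectives, and not the local searches. For NB with complete data, maximizing $\mathrm{LCL}_0$ is ordinary logistic regression.

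## 3. Theoretical Analysis: Complete Data

How many arcs does OFE need in order to match logistic regression? Our lower bounds hold for all structures at once. The structure may therefore be chosen by any criterion, with full knowledge of $P$.

Let $1\le g\le N$ with $g\equiv N \pmod 2$, and let $0<\varepsilon\le1/4$. The *majority distribution* with gap $g$ has $P(C=+)=(1+\varepsilon)/2$. Given $C=c$, it draws $\mathbf X$ uniformly from $\{\mathbf x:\sum_ix_i=cg\}$.

**THEOREM 1.** *There is an absolute constant $c_1$ such that, for every majority distribution:*

1. *For each $\gamma\in(0,1/2)$, NB has parameters with all entries at least $\gamma$, with $\mathrm{err}_0=0$ and $\mathrm{LCL}_0\ge\ln(1-\gamma)$.*
2. *Every structure $G$ of width at most $N-c_1g^2\varepsilon^{-2}\ln(1/\varepsilon)$ has $\mathrm{err}_0(G\text{+OFE})\ge1/2-\varepsilon$.*

Take $g=1$. To reach even 49% error, OFE needs a constant fraction of the $2^{N+1}$ entries of the joint table. Discriminative training needs only the $4N+2$ entries of NB. These entries stay away from zero, so the polynomial sample bound of (GSSZ05, Theorem 1) applies to them.

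The proof relies on acyclicity. An attribute is informative here only when it is conditioned on nearly all the others, and only the last few attributes in a topological order can be. The evidence that the net collects is then too weak to overturn the class prior.

For fixed $\varepsilon$, the order $g^2$ is correct:

**PROPOSITION 2.** *Suppose $C\sum_iX_i\ge g$ with probability 1. For each integer $1\le r\le N/2$, some structure $G$ of width $N-r$ has $\mathrm{err}_0(G\text{+OFE})\le e^{-g^2/(8r)}$.*

**Retuning the threshold:** On the majority distribution NB+OFE ranks the instances correctly, so moving its threshold would repair it. Our next example admits no such repair. It has balanced classes, and is a naïve Bayes model apart from one hidden common cause.

Let $N$ be even and $\sigma_i=(-1)^i$. The *common-cause distribution*, with small positive parameters $\mu,\tau,\eta$, is generated as follows.

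- Draw $C$ uniformly.
- Draw a hidden $B\in[-\tau,\tau]$ with density $(1+C\eta b/\tau)/(2\tau)$.
- Given $C$ and $B$, draw the $X_i$ independently, with means $\mu C+\sigma_iB$.

**THEOREM 3.** *For every $\varepsilon\in(0,1/4]$ and $p\in[0,1)$ there is a $\delta>0$ such that, for each even $N\ge1/\delta$, some common-cause distribution has these properties:*

1. *NB has parameters with $\mathrm{LCL}_0\ge-\varepsilon/4$ and $\mathrm{LCL}_p\ge-\varepsilon/4$.*
2. *For every structure $G$ of width at most $\delta N$, the score of $G$+OFE on complete instances satisfies*
$$\sup_a\,\bigl|P(A>a\mid C=+)-P(A>a\mid C=-)\bigr|\le\varepsilon .$$

Hence every threshold has error at least $1/2-\varepsilon$, and the area under the ROC curve is at most $1/2+\varepsilon$. The hidden cause cancels from the useful statistic $\sum_iX_i$. OFE instead follows $\sum_i\sigma_iX_i$, which is dominated by that cause.

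**Arbitrary parameters:** We also record a bound that applies to ELR itself. It is a quantitative form of the familiar obstacle posed by parity (LZ02; ABFR94).

The *parity distribution* has $n=\lfloor N/L\rfloor$ consecutive blocks of $L$ attributes, and independent uniform hidden signs $h_1,\dots,h_n$. Each attribute in block $j$ independently equals $h_j$ with probability $3/4$. Leftover attributes are fair coins, and $C=\prod_jh_j$.

**PROPOSITION 4.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for large $N$ and $L\le\sqrt N$. On the parity distribution, every net with positive entries and width at most $\delta n/\ln N$ has $\mathrm{err}_0\ge1/2-\varepsilon$.*

## 4. Theoretical Analysis: Incomplete Data

### 4.1. Missing Values Supply Hidden Variables

Let $\mathrm{Chain}_d$ be the structure in which the parents of $X_i$ are $C$ and the (up to) $d-1$ preceding attributes. Its width is at most $d$.

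We say $P$ *has $W$ states* if there are random variables $H_0,\dots,H_N$, each taking at most $W$ values and with $H_0$ constant, such that for every $i$,
$$(X_{\le i},H_{<i})\ \text{ is independent of }\ (X_{>i},H_{>i})\ \text{ given }(C,H_i).$$
This includes all class-conditional hidden Markov models with $W$ states. No stationarity or mixing is assumed.

We say $P$ is *$(\kappa,\ell)$-unpredictable* if, in every window of $\ell$ consecutive attributes, each value of each attribute has probability at most $1-\kappa$ given the class and the rest of the window.

**THEOREM 5.** *Let $p,\kappa,\varepsilon\in(0,1)$, and suppose*
$$\ell=\Bigl\lceil \frac{8}{p\kappa}\ln\frac{3NW}{\varepsilon}\Bigr\rceil\le N .$$
*If $P$ has $W$ states and is $(\kappa,\ell)$-unpredictable, then $\mathrm{Chain}_{2\ell}$ has parameters $\Theta$, with all entries at least $\gamma=(\varepsilon/(9N^2))^2$, such that $\mathrm{KL}(\tilde P\|\tilde P_\Theta)\le\varepsilon$ at deletion rate $p$.*

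The net generates the attributes in blocks. It chooses each block so that a fixed hash of the block equals the next hidden state, and the following block reads this state from its parents. As a model of complete instances, such a net can be very poor. Deletion removes almost all evidence of the defect.

Polynomially many degraded instances suffice to identify a comparably good net. When all entries are at least $\gamma$, the value $\ln P_\Theta(c,\mathbf e)$ lies in $[(N+1)\ln\gamma,0]$, and it moves by at most $(N+1)h/\gamma$ when each entry moves by at most $h$. Hoeffding's inequality and a union bound over a grid, as in (GSSZ05, Theorem 1), therefore give uniform convergence from a sample of size polynomial in $K$ and $1/\varepsilon$.

For fixed $\kappa\le 1/4$, small fixed $\varepsilon$ and $W\ge N$, the chain cannot in general be narrowed by more than a constant factor:

**PROPOSITION 6.** *There is an absolute constant $c_2$ with the following property. Let $0<p\le1/2$, $k\ge2$, and $N=3n$ with $n\ge c_2k\ln k$. Some $P$ has $W=2^k$ states, is $(1/4,\ell)$-unpredictable for every $\ell$, and allows $\mathrm{KL}(\tilde P\|\tilde P_\Theta)\le10^{-4}$ on $\mathrm{Chain}_d$ only if $d\ge\min\{n,\ 0.45\,k/p\}$.*

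### 4.2. Deletion Can Save Exponentially Many Entries

All three distributions of Section 3 have few states. This yields the separation.

**THEOREM 7.** *Fix $\varepsilon\in(0,1/4]$ and $p\in(0,1)$. There are constants $c_\varepsilon$ (depending only on $\varepsilon$) and $\delta=\delta(\varepsilon,p)>0$ such that the following holds for large even $N$. There is a chain structure with $N^{O(1/p)}$ entries and, for each item below, a distribution on which every parameter setting $\Theta$ of this chain satisfies*
$$\mathrm{LL}_p(\Theta)\ge\sup\mathrm{LL}_p-\varepsilon/8\quad\Longrightarrow\quad\mathrm{err}_p(\Theta)\le\varepsilon .$$
*With complete data from the same distribution, the error is at least $1/2-\varepsilon$ for*

- *(a) OFE on every structure of width at most $(1-c_\varepsilon p)N$, where for this item we assume $p\le1/2$;*
- *(b) OFE on every structure of width at most $\delta N$, with any threshold;*
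- *(c) all positive parameters on every structure of width at most $\delta N/\ln^2N$.*

*In (a) and (b), NB can attain log conditional likelihood at least $-\varepsilon/4$ on either kind of data.*

Items (b) and (c) cover the rate $p=1/4$ used in (GSSZ05). A user who holds complete data can obtain the same guarantee by degrading both the training sample and each query.

Item (a) is informative for small $p$, and its form is optimal. Suppose degraded instances can be classified with error $\varepsilon$. With probability $1-o(1)$ at least $pN/2$ values are deleted, so some fixed set of at most $(1-p/2)N$ attributes permits error $\varepsilon+o(1)$. OFE attains this error when those attributes are the parents of $C$ and there are no other arcs.

## 5. Related Results

The closest predecessor of Theorem 1 is due to Domingos and Pazzani (DP97). They showed that NB with frequency estimates fails on some $m$-of-$n$ concepts that it can represent, because its threshold is misplaced. Ng and Jordan (NJ01) also compare the two kinds of training on the fixed NB structure. Our bounds cover all structures, including those found by discriminative searches that retain generative parameters (GD04; PP12). We know of no earlier exponential lower bound of this kind for a concept that NB can represent.

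Another line of work asks which decision functions a structure can express (LZ02; VBL15). Proposition 4 belongs to that line. Such arguments cannot give Theorems 1 and 3, where NB is already expressive enough. Bshouty and Long (BL09) study when linear classifiers remain accurate in the presence of hidden causes, as they do in Theorem 3.

Dagan and Feldman (DF20) prove exponential lower bounds for learning large-margin halfspaces from non-adaptive statistical queries. Their learner fixes its queries in advance and receives inexact answers. Here the structure may depend on the distribution, and its frequencies are exact.

The nearest result to Theorem 5 is that of Sharan *et al.* (SKLV18). They show that a Markov model of order $d$ predicts a $W$-state hidden Markov source with average divergence $(\ln W)/d$ *per symbol*, and that this order is tight. After deletion, and under our unpredictability condition, logarithmic order makes the divergence of the *entire instance* small. This stronger conclusion is what Equation 2 requires.

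The idea that erasures conceal a hash comes from wiretap coding (OW84). Our variance calculation is the standard one behind the leftover hash lemma and random binning (ILL89; YAG14). Choosing a sample so that its hash carries a message is a device from steganography (HLA02). We use these tools to let a belief net pass state to itself.

## 6. Conclusions

### 6.1. Future Work

We have not shown that EM or APN reaches the parameters of Theorem 5 from the usual starting points. It would be useful to know whether initializing with random hashes helps in practice.

We also leave open whether Theorem 1 has an analogue for degraded data. This would be a distribution on which NB has good conditional likelihood, while likelihood maximization fails on every polynomial-size structure. By Theorem 5, at a fixed deletion rate no such example can have both polynomially many states and unpredictable attributes (with fixed $\kappa$).

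### 6.2. Contributions

This paper determines, up to a constant factor for fixed $\varepsilon$, the worst-case number of entries that frequency estimates need in order to compete with logistic regression. It also shows that values missing completely at random can act as hidden variables, and can thereby reduce the required size exponentially. Table I collects the bounds.

*Table I. CPtable entries for fixed $\varepsilon$ and $p$. Lower bounds are for error below $1/2-\varepsilon$. Upper bounds are for error at most $\varepsilon$ at near-optimal parameters.*

| Distribution | Complete data, LCL | Complete data, LL (OFE) | Degraded data, LL |
|---|---|---|---|
| Majority, gap 1 | $O(N)$ | $2^{N-O(1)}$ | not considered |
| Majority, gap of order $\sqrt{pN}$, small $p$ | $O(N)$ | $2^{(1-O(p))N}$ | $N^{O(1/p)}$ |
| Common cause | $O(N)$ | $2^{\Omega(N)}$, any threshold | $N^{O(1/p)}$ |
| Parity | $2^{\Omega(N/\ln^2N)}$, positive entries | $2^{\Omega(N/\ln^2N)}$ | $N^{O(1/p)}$ |

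## Appendix A. Proofs

We write TV for total variation distance, and begin with three tools.

**The OFE score.** Let $G$ have width at most $w$, and fix a topological order. Let $J$ be the set of parents and children of $C$. For a child $j$, let $S_j$ be its attribute parents. For a parent $j$, let $S_j$ be the parents of $C$ that precede $j$. In both cases $|S_j|\le w-1$, and all of $S_j$ precedes $j$.

Take $\mathbf x$ in the support of $P$. The CPtables that do not involve $C$ are positive at $\mathbf x$ and cancel from the score. Applying Bayes' rule and the chain rule to the CPtable of $C$ gives
$$A(\mathbf x)=\ln\frac{P(+)}{P(-)}+\sum_{j\in J}\ln\frac{P(x_j\mid +,\mathbf x_{S_j})}{P(x_j\mid -,\mathbf x_{S_j})},\tag{3}$$
provided $P(c,\mathbf x_{S_j},x_j)>0$ for all $j\in J$ and both classes $c$.

**Concentration on a slice.** The uniform distribution on sign vectors with a given sum is negatively associated (JP83). In particular, for nonnegative functions $\phi_i$ that are all increasing or all decreasing, $\mathbb E\prod_i\phi_i(X_i)\le\prod_i\mathbb E\phi_i(X_i)$. With Hoeffding's lemma, this gives, for all $a_i\ge0$ and real $z$,
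$$\mathbb E\exp\Bigl(z\sum_ia_i(X_i-\mathbb EX_i)\Bigr)\le\exp\Bigl(\frac{z^2}{2}\sum_ia_i^2\Bigr).\tag{4}$$

**A naïve Bayes net.** For $\beta>0$, give NB a uniform prior and entries $\theta_{x_i|c}\propto e^{\beta cx_i/2}$. Its score is $\beta V$, where $V$ is the sum of the observed attributes. Hence
$$-\mathrm{LCL}_p=\mathbb E\ln(1+e^{-\beta CV})\le\mathbb E\,e^{-\beta CV}.\tag{5}$$

**Proof of Theorem 1:** For part 1, take $\beta=\ln((1-\gamma)/\gamma)$ above. Since $CV=g\ge1$, the correct class always has posterior at least $1-\gamma$.

For part 2, let $G$ have width $N-r$, so that $r\ge c_1g^2\varepsilon^{-2}\ln(1/\varepsilon)$. We take $c_1$ large enough that $r\ge8g$. It suffices to prove $P(A>0\mid C=-)\ge1-\varepsilon$, because the error is then at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. Condition on $C=-$ from now on.

Let $R_j$ be the complement of $S_j$, and let $r_j=|R_j|$. Then $r_j\ge r$. If $j$ is the $t$-th attribute from the end of the order, then also $r_j\ge t$. Therefore
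$$\sum_{j\in J} r_j^{-1}\le \frac Nr,\qquad \sum_{j\in J} r_j^{-3/2}\le\frac3{\sqrt r},\qquad\sum_{j\in J} r_j^{-2}\le\frac2r.\tag{6}$$

Put $y_j=\sum_{i\in R_j}x_i$, which has mean $-gr_j/N$. Let $z=\sqrt{2\ln(6/\varepsilon)}$, and consider three events.

- *$|y_j|\le r_j/4$ for all $j\in J$.* We have $|\mathbb Ey_j|\le r_j/8$. By Equation 4, the event fails with probability at most $\sum_j2e^{-r_j/128}\le2(r+128)e^{-r/128}$. This is at most $\varepsilon/2$ for large $c_1$.
- *$\sum_jx_j/r_j\ge-g/r-z\sqrt{2/r}$.* The mean of the sum is at least $-g/r$. By Equations 4 and 6, the event fails with probability at most $e^{-z^2/2}=\varepsilon/6$.
- *$\sum_j|y_j|/r_j^2\le g/r+3z/\sqrt r$.* Let $\zeta$ be the average of the variables $|y_j-\mathbb Ey_j|/\sqrt{r_j}$, with weights proportional to $r_j^{-3/2}$. The sum is at most $g/r+3\zeta/\sqrt r$. Equation 4 and Jensen's inequality give $\mathbb Ee^{z\zeta}\le2e^{z^2/2}$. So the event fails with probability at most $2e^{-z^2/2}=\varepsilon/3$.

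All three hold with probability at least $1-\varepsilon$. Assume that they do.

Given $\mathbf x_{S_j}$, the attributes in $R_j$ sum to $y_j$ under class $-$, and to $y_j+2g$ under class $+$. Both sums are at most $r_j/2$ in absolute value, so Equation 3 applies. Its $j$-th ratio is
$$\frac{r_j+x_j(y_j+2g)}{r_j+x_jy_j}=1+u_j,\qquad u_j=\frac{2gx_j}{r_j+x_jy_j}.$$
By the first event,
$$|u_j|\le\frac{8g}{3r_j}\le\frac13,\qquad\Bigl|u_j-\frac{2gx_j}{r_j}\Bigr|\le\frac{8g|y_j|}{3r_j^2}.$$
The prior term in Equation 3 is at least $2\varepsilon$, and $\ln(1+u)\ge u-u^2$ for $|u|\le 1/2$. Thus
$$A\ \ge\ 2\varepsilon+2g\sum_j\frac{x_j}{r_j}-\frac{8g}3\sum_j\frac{|y_j|}{r_j^2}-\frac{64g^2}9\sum_j\frac1{r_j^2}\ \ge\ 2\varepsilon-\frac{19g^2}r-\frac{11gz}{\sqrt r}.$$
The right side is positive when $c_1$ is a large enough absolute constant. ∎

**Proof of Proposition 2:** Choose a set $R$ of $r$ attributes uniformly. Fix an instance, and let $h=c\sum_ix_i\ge g$. The sum $c\sum_{i\in R}x_i$ has mean $hr/N\le h/2$. By Equation 4, applied to a random permutation of $c\mathbf x$, it reaches $h$ with probability at most $e^{-h^2/(8r)}$.

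So for some fixed $R$, the majority vote of the other attributes has error at most $e^{-g^2/(8r)}$. Make those attributes the parents of $C$, and include no other arcs. OFE then gives the optimal rule based on them. ∎

**Proof of Theorem 3:** All constants in $O(\cdot)$ are absolute. Let $\eta\le1/2$ be a sufficiently small constant multiple of $\varepsilon^2$, and set
$$t=\frac{\sqrt{2\ln(4/\varepsilon)}}{1-p},\qquad\mu=\frac t{\sqrt N},\qquad\tau=\frac\mu{\eta^2},\qquad\delta=\frac{\eta^8}{t^2}.$$
With $w=\delta N\ge1$ we have $w\tau^2=\eta^4$. So $\tau\le1/4$, and every mean $\mu c+\sigma_ib$ is at most $2\tau\le1/2$ in absolute value.

For part 1, condition on $C$ and $B$. At deletion rate $0$ or $p$, the variable $CV$ is a sum of $N$ independent terms in $[-1,1]$. Since $\sum_i\sigma_i=0$, its mean is at least $(1-p)N\mu$. Take $\beta=(1-p)\mu$. Hoeffding's lemma bounds Equation 5 by $e^{-(1-p)^2t^2/2}=\varepsilon/4$.

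For part 2, use Equation 3, whose prior term is now zero. Let $m=|J|$.

*Few terms.* Suppose $m<1/\eta$. Then $A$ depends on at most $w/\eta$ attributes. Given $C$ and $B$, the divergence of their distribution from the uniform one is at most $(w/\eta)(2\tau)^2=4\eta^3$. By Pinsker's inequality and averaging over $B$, the two class-conditional distributions of $A$ are within $O(\eta^{3/2})$ in TV. So assume $m\ge1/\eta$.

*One CPtable learns little about $B$.* We have $\mathbb E[B\mid c]=c\lambda$, where $\lambda=\eta\tau/3$. For a set $S$ of attributes, let $T_S=\sum_{i\in S}\sigma_ix_i$. If $|S|\le w$, then as $b$ ranges over $[-\tau,\tau]$, the log likelihood $\sum_{i\in S}\ln(1+x_i(\mu c+\sigma_ib))$ varies by at most
$$D=2\tau|T_S|+8w\tau^2.$$
So the density of $B$ given $(c,\mathbf x_S)$ is at least $e^{-D}$ times its density given $c$. The two are within $D$ in TV, whence
$$\bigl|\mathbb E[B\mid c,\mathbf x_S]-c\lambda\bigr|\le2\tau D .$$

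Now draw $\mathbf x$ given any fixed true values of $C$ and $B$. (The true class need not be $c$.) Then $\mathbb ET_S^2\le w+(2\tau w)^2\le5w$, so $\|D\|_2=O(\eta^2)$. Since $\mu=\eta^2\tau$, the conditional means stored in the CPtables satisfy
$$a_{j,c}:=\mathbb E[X_j\mid c,\mathbf x_{S_j}]=\sigma_jc\lambda+\xi_{j,c},\qquad\|\xi_{j,c}\|_2=O(\eta^2\tau),$$
where $\xi_{j,c}$ is a function of $\mathbf x_{S_j}$.

*The score is nearly a multiple of $T_J$.* Let $\xi_j=\xi_{j,+}-\xi_{j,-}$. The $j$-th term of Equation 3 is
$$\ln\frac{1+x_ja_{j,+}}{1+x_ja_{j,-}}=2\lambda\sigma_jx_j+x_j\xi_j+O(a_{j,+}^2+a_{j,-}^2).$$
The remainders have total expected size $O(m\eta^2\tau^2)$.

Write $x_j\xi_j=(x_j-\bar x_j)\xi_j+\bar x_j\xi_j$, where $\bar x_j$ is the mean of $X_j$ given the true $C$ and $B$. The attributes are independent given these values, and $S_j$ precedes $j$. So the terms $(x_j-\bar x_j)\xi_j$ are orthogonal, and their sum has $L_2$ norm $O(\sqrt m\,\eta^2\tau)$. The terms $\bar x_j\xi_j$ have total expected size $O(m\eta^2\tau^2)$. Putting $s=\sqrt m+m\tau$, we obtain
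$$\mathbb E\,\bigl|A/(2\lambda)-T_J\bigr|=O(\eta s).$$

*The statistic $T_J$ says little about $C$.* The signs $\sigma_jX_j$ have means $B+\sigma_j\mu C$. Couple them with conditionally independent signs of mean $B$, whose sum over $J$ we call $T'$, so that $\mathbb E|T_J-T'|\le m\mu\le\eta^2s$. By Markov's inequality, under either class,
$$P\bigl(|A/(2\lambda)-T'|>\sqrt\eta\,s\bigr)=O(\sqrt\eta).\tag{7}$$

Let $T^0$ be distributed as $T'$ would be if $B$ were uniform on $[-\tau,\tau]$. Under either class, $T'$ is within $\eta$ of $T^0$ in TV.

Each value of $T^0$ has probability $O(1/\sqrt m)$, by the usual bound on binomial probabilities. It also has probability at most
$$\max_i\ \frac1\tau\int_0^1\binom mi v^i(1-v)^{m-i}\,dv=\frac1{\tau(m+1)}.$$
So each value has probability $O(1/s)$. An interval of length $2\sqrt\eta\,s$ therefore has probability $O(\sqrt\eta+1/s)$, which is $O(\sqrt\eta)$ because $m\ge1/\eta$. Together with Equation 7, this gives, for every $a$ and both classes,
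$$\bigl|P(A>2\lambda a\mid C=c)-P(T^0>a)\bigr|=O(\sqrt\eta).$$
The distribution of $T^0$ does not depend on $c$, so our choice of $\eta$ completes the proof. ∎

**Proof of Proposition 4:** We use the following result of (ABFR94). The sign of a nowhere-zero polynomial of degree at most $k$ on $\{\pm1\}^t$ differs from parity on at least $\sum_{i\le(t-k-1)/2}\binom ti$ points. For $k\ge1$, this is a fraction $1/2-O(k/\sqrt t)$.

Take $k=\lceil\log_2(N+2)\rceil$, and take $t=O(k^2/\varepsilon^2)$ so that this fraction is at least $1/2-\varepsilon$. For large $N$ we have $t\le n$. Choose a set $I$ of $t$ blocks uniformly. A CPtable with at most $w\le\delta n/\ln N$ attributes meets $k$ or more of these blocks with probability at most
$$\binom tk\Bigl(\frac wn\Bigr)^k\le\Bigl(\frac{etw}{nk}\Bigr)^k\le2^{-k},$$
provided $\delta$ is a small enough multiple of $\varepsilon^2$. There are $N+1<2^k$ CPtables, so we may fix an $I$ that each of them meets in fewer than $k$ blocks.

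Generate an instance by first drawing two strings for each block, one for each value of $h_j$, and then letting $h_j$ select between them. Condition on all these strings, on the leftover attributes, and on the signs outside $I$. The score is now a polynomial of degree less than $k$ in the uniform signs $(h_j)_{j\in I}$. The class is their parity or its negation. Subtracting a tiny constant removes any zeros of the score without changing a decision, and the cited bound applies. ∎

**Proof of Theorem 5:** Fix a class, and suppress it from the notation. Divide the attributes into consecutive blocks $Y_1,\dots,Y_n$ of length $\ell$, where the last may be shorter. Let $Z_t=H_{t\ell}\in\{1,\dots,W\}$ for $0\le t<n$. Put $\rho=W^{5/2}e^{-p\kappa\ell/2}$. Our choice of $\ell$ ensures $\rho\le\gamma$.

*One block.* Fix $1\le t<n$, and let $\pi(z',y,z)$ be the distribution of $(Z_{t-1},Y_t,Z_t)$. Choose a uniformly random function $f:\{\pm1\}^\ell\to\{1,\dots,W\}$, and define the measure
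$$\nu(z',y,z)=W\cdot\mathbf 1[f(y)=z]\cdot\pi(z',y,z).$$
Then $\mathbb E_f\,\nu=\pi$.

Let $M$ be a set of deleted positions in the block, and let $o$ be an assignment to the other positions. Write $\nu(z',o,z)$ and $\pi(z',o,z)$ for the sums over all $y$ that extend $o$. By averaging, the unpredictability bound also holds when we condition on only part of a window. The chain rule therefore gives $\pi(y)\le(1-\kappa)^{|M|}\pi(o)$ for each such $y$. As the values $f(y)$ are independent,
$$\mathrm{Var}_f\,\nu(z',o,z)\le W\sum_{y\text{ extends }o}\pi(y)^2\le W(1-\kappa)^{|M|}\pi(o)^2 .$$
Taking square roots and summing,
$$\mathbb E_f\sum_{z',o,z}|\nu(z',o,z)-\pi(z',o,z)|\le W^{5/2}(1-\kappa)^{|M|/2}.$$
For a random deleted set, $\mathbb E_M(1-\kappa)^{|M|/2}\le(1-p\kappa/2)^\ell\le e^{-p\kappa\ell/2}$. So we can fix $f=f_t$ such that the degraded versions of $\nu$ and $\pi$ are within $\rho$ in $L_1$. In particular, $\sum_{z'}|\nu(z')-\pi(z')|\le\rho$.

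Define $q_t(y\mid z')=\nu(z',y,f_t(y))/\nu(z')$, choosing any distribution when $\nu(z')=0$. The distribution
$$\pi(z')\,q_t(y\mid z')\,\mathbf 1[z=f_t(y)]$$
is within $\rho$ of $\nu$ in $L_1$. After degrading, it is therefore within $2\rho$ of $\pi$ in $L_1$, which is $\rho$ in TV.

*The whole instance.* Let $q_n$ be the true distribution of $Y_n$ given $Z_{n-1}$. Define $Q$ by starting from the constant $Z_0$, drawing each $Y_t$ from $q_t(\cdot\mid Z_{t-1})$, and setting $Z_t=f_t(Y_t)$ for $t<n$. Under $Q$, each attribute depends on the past only through the previous block and the earlier part of its own block. So $Q$ factors according to $\mathrm{Chain}_{2\ell}$.

Under both $P$ and $Q$, step $t$ produces the degraded block and the next state from $Z_{t-1}$ alone. Consider the hybrid processes that take their first $t$ steps from $P$ and the rest from $Q$. Two consecutive hybrids differ in a single step, whose input state has its true distribution. By the one-block estimate, they are within $\rho$ in TV. Carrying out this construction for both classes, with the true class prior, gives $\mathrm{TV}(\tilde P,\tilde Q)\le N\rho$.

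*From TV to divergence.* Obtain $\Theta$ by replacing each CPtable entry $\theta$ of $Q$ with $\gamma+(1-2\gamma)\theta$. Each row moves by at most $\gamma$ in TV, so
$$\Delta:=\mathrm{TV}(\tilde P,\tilde P_\Theta)\le N\rho+(N+1)\gamma\le3N\gamma.$$
Every partial instance has $P_\Theta(c,\mathbf e)\ge\gamma^{N+1}$. Hence $\ln(\tilde P/\tilde P_\Theta)\le\Lambda:=(N+1)\ln(1/\gamma)$. Summing only over outcomes with $\tilde P>\tilde P_\Theta$,
$$\mathrm{KL}(\tilde P\|\tilde P_\Theta)\le\sum(\tilde P-\tilde P_\Theta)\ln\frac{\tilde P}{\tilde P_\Theta}+\sum\tilde P_\Theta\ln\frac{\tilde P}{\tilde P_\Theta}\le(\Lambda+1)\Delta .$$
This is at most $9N^2\gamma\ln(1/\gamma)\le9N^2\sqrt\gamma=\varepsilon$. ∎

**Proof of Proposition 6:** Draw $C$ and $h\in\{\pm1\}^k$ uniformly and independently. The middle $n$ attributes are fair coins. In each outer third, the attributes cycle through the bits of $h$, each independently copying its bit correctly with probability $3/4$. This distribution has $2^k$ states and is $(1/4,\ell)$-unpredictable.

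Majority votes within the two degraded outer thirds give estimates $F$ and $F'$ of $h$. For large $c_2$, each is wrong with probability at most $0.01$.

Suppose that $d\le n$ and that the divergence is at most $10^{-4}$. By Pinsker's inequality the TV distance is at most $0.01$, so under the net $F=F'$ with probability at least $0.97$.

Fix a window of $d-1$ consecutive middle attributes. Under the net, $F$ and $F'$ are independent given $C$ and the complete window. Their conditional probability of agreeing is at most the probability of the conditional mode of $F$. So $F$ equals this mode with probability at least $0.97$. If $u$ values in the window are deleted, the mode belongs to a list of at most $2^u$ strings determined by $C$ and the degraded window.

Under $\tilde P$, it follows that $F$ is on this list with probability at least $0.96$, and $h$ is on it with probability at least $0.95$. But under $\tilde P$ the list is independent of $h$. Hence
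$$0.95\le P(u\ge k)+1/2\le pd/k+1/2 .$$
This gives $d\ge0.45\,k/p$. ∎

**Proof of Theorem 7:** Take $W=(N+1)^2$ and $\kappa=1/6$, and let $\ell=O(p^{-1}\ln(N/\varepsilon))$ be given by Theorem 5 with accuracy $\varepsilon/8$. For large $N$, we have $\ell\le N/4$, and $\mathrm{Chain}_{2\ell}$ has $N^{O(1/p)}$ entries.

We check below that each distribution has $W$ states, is $(1/6,\ell)$-unpredictable, and has $\mathrm{LCL}^*_p\ge-\varepsilon/4$. Any $\Theta$ within $\varepsilon/8$ of the best likelihood then has divergence at most $\varepsilon/4$. Equations 1 and 2 give $\mathrm{err}_p(\Theta)\le\varepsilon/(2\ln2)\le\varepsilon$.

(a) Use the majority distribution, where $g$ is the least even integer that is at least $4\sqrt{pN\ln(4/\varepsilon)}$. For large $N$ we have $g\le N/4$ and $g^2\le25pN\ln(4/\varepsilon)$. Theorem 1 then gives the claims for complete data.

The partial sums of the attributes serve as states. Given the class and the rest of a window, a value has probability at most $\frac12+\frac{g+\ell}{2(N-\ell)}\le\frac56$.

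Given the complete instance, $CV$ has mean $(1-p)g$. It is a sum of $N$ independent terms, each within 1 of its mean and of variance at most $p$. Take $\beta=(1-p)g/(2pN)$, which is at most 1 for large $N$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we bound Equation 5 by
$$\exp\bigl(-\beta(1-p)g+\beta^2pN\bigr)\le\exp\bigl(-g^2/(16pN)\bigr)\le\varepsilon/4 .$$

(b) Use the distribution of Theorem 3, which supplies both the lower bound and the conditional likelihood. Let $H_i$ record how many of the odd positions up to $i$ hold $+1$, and how many of the even ones do. Given $C$, the posterior of $B$ depends on $X_{\le i}$ only through $H_i$, so these counts serve as states. Each attribute value has probability at most $3/4$, even given $C$, $B$ and all other attributes.

(c) Use the parity distribution with $L=\lceil16(1-p)^{-2}\ln N\rceil$. Proposition 4 gives the lower bound. Four states suffice: the sign of the current block, together with the product of the signs so far. Each attribute value has conditional probability at most $3/4$.

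By Hoeffding's inequality, a majority vote in one degraded block misses its sign with probability at most $e^{-(1-p)^2L/8}\le N^{-2}$. So $C$ can be recovered with error at most $1/N$. Fano's inequality then shows that $-\mathrm{LCL}^*_p$, the conditional entropy of $C$, is at most $\varepsilon/4$ for large $N$. ∎
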